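# A short proof of the limit theorem behind weighted approximate Bayesian computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the limit theorem underlying the Large Deviations Weighted ABC algorithm of Viscardi, Boreale and Corradi. It states that the Kullback–Leibler divergence between the acceptance region and the simulated type converges almost surely to the divergence between that region and the distribution of the simulator. The original proof tracks the information projections onto the region by means of the Pythagorean inequality. We give a proof of a few lines that uses only the convergence of relative frequencies and elementary properties of the logarithm. It involves no projections, convexity or compactness. As a result, the acceptance region can be replaced by any set of distributions, and both full support assumptions can be dropped. The convergence of the projections and a finite sample bound follow as by-products.

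**Keywords** ABC · Sanov's theorem · Method of types · Kullback–Leibler divergence · Information projection

## 1 Introduction

In Approximate Bayesian Computation (ABC), a proposed parameter is judged by how closely the data it generates resemble the observations. When close matches are rare, most proposals are rejected and the sample degenerates. Viscardi et al. (2021) address this problem for i.i.d. data on a finite set by replacing rejection with a weight suggested by Sanov's theorem. The exponent of that weight depends on the unknown distribution of the simulator, so they evaluate it at the empirical distribution of the simulated data. Their main result, Theorem 3 of that paper, shows that this estimate of the exponent is strongly consistent.

The exponent is the value of a minimization problem. The original proof first shows that the minimizers converge, and then deduces that the minimum values do. Almost all of the work lies in the first step.

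That step can be omitted. For a long enough simulation, each relative frequency is within a factor $2^{\eta}$ of the corresponding probability, however small $\eta>0$ is. Replacing probabilities by frequencies then changes the function being minimized by at most $\eta$ at every point. Hence its infimum over any set also changes by at most $\eta$.

**Related work** The only published proof of the theorem known to us is that of Viscardi et al. (2021, Appendix A). It rests on the Pythagorean inequality for information projections (Csiszár and Shields 2004, Th. 3.1). The dependence of projections on the projected distribution has also been studied for general $f$-divergences: Gietl and Reffel (2017) prove continuity results, and Geenens et al. (2024) give conditions for continuity and differentiability. The theorem can also be deduced from general results on optimal values, such as the maximum theorem of Berge (1963). Remark 1 compares these routes with ours.

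The pointwise estimate that we use is not new. It is the Kullback–Leibler case of the inequality
$$D(P\|Q)\le D(P\|Q')+\log\max_r \frac{Q'(r)}{Q(r)},$$
which Gour and Tomamichel (2021, Th. 8) establish for every relative entropy in their axiomatic sense and apply to questions of continuity. The case needed here follows in one line from the definition, and we derive it on the spot. Comparing positive vectors through their largest coordinate ratio is also a classical idea (Thompson 1963). Our contribution is the observation that this estimate is uniform in $P$, and so replaces the whole analysis of projections in the original proof.

**Structure of the paper** Section 2 fixes the notation and recalls the result to be proved. Section 3 states it in a stronger form, compares the proofs and gives two by-products. Section 4 concludes. All proofs are in Appendix A.

## 2 Background on types and weighted ABC

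Let $\mathcal X$ be a finite nonempty set, and let $\Delta^{|\mathcal X|-1}$ be the set of probability distributions on it. We write $\log$ for the logarithm to base 2. For distributions $P,Q$ and a nonempty set $E\subseteq\Delta^{|\mathcal X|-1}$, put
$$
D(P\|Q)\triangleq\sum_{r:\,P(r)>0}P(r)\log\frac{P(r)}{Q(r)},
\qquad
D(E\|Q)\triangleq\inf_{P\in E}D(P\|Q),
$$
where $\log(a/0)\triangleq+\infty$ for $a>0$. A distribution attaining the infimum is an *information projection* of $Q$ onto $E$.

**Definition 1 (Type)** The *type* $T_{\boldsymbol y^m}$ of a sequence $\boldsymbol y^m=(y_1,\dots,y_m)\in\mathcal X^m$ is its vector of relative frequencies, $T_{\boldsymbol y^m}(r)\triangleq|\{j:y_j=r\}|/m$.

**Definition 2 (Acceptance region)** Given observed data $\boldsymbol x^n$ and a tolerance $\epsilon\ge0$, the *acceptance region* is
$$\mathcal B_\epsilon\triangleq\{P\in\Delta^{|\mathcal X|-1}:D(P\|T_{\boldsymbol x^n})\le\epsilon\}.$$

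Given a parameter $\theta$, the simulator produces i.i.d. variables $Y_1,Y_2,\dots$ with distribution $P_\theta$. We abbreviate the type of $(Y_1,\dots,Y_m)$ by $T_m$. By the strong law of large numbers for Bernoulli trials, $T_m(r)\to P_\theta(r)$ almost surely for each $r\in\mathcal X$.

Sanov's theorem suggests weighting $\theta$ by $2^{-mD(\mathcal B_\epsilon\|P_\theta)}$. Since $P_\theta$ is unavailable, the algorithm uses $2^{-mD(\mathcal B_\epsilon\|T_m)}$ instead. Theorem 3 of Viscardi et al. (2021) asserts that
$$
\lim_{m\to\infty}D(\mathcal B_\epsilon\|T_m)=D(\mathcal B_\epsilon\|P_\theta)\quad\text{a.s.},\tag{1}
$$
under their standing assumptions that $P_\theta$ and $T_{\boldsymbol x^n}$ have full support.

## 3 Convergence of the estimated exponent

### 3.1 The limit theorem

From here on, no assumption is made on the support of $P_\theta$ or of $T_{\boldsymbol x^n}$. The following result, proved in Appendix A, contains (1) as the case $E=\mathcal B_\epsilon$.

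**Theorem 1** *Let $Y_1,Y_2,\dots$ be i.i.d. with distribution $P_\theta$ on the finite set $\mathcal X$. With probability 1, simultaneously for all nonempty sets $E\subseteq\Delta^{|\mathcal X|-1}$,*
$$
\lim_{m\to\infty}D(E\|T_m)=D(E\|P_\theta),
$$
*where the limit may be $+\infty$.*

In other words, the consistency of the estimated exponent does not depend on the shape of the acceptance region. In particular, the region may be defined by any discrepancy, and some symbols may be absent from the observed data.

**Remark 1 (Comparison with other proofs)** Besides the law of large numbers, the original proof of (1) uses:

1. the existence and uniqueness of projections onto closed convex sets;
2. the Pythagorean inequality;
3. the extraction of a convergent subsequence of projections;
4. the lower semicontinuity of $D$, to identify the limit of that subsequence;
5. the joint continuity of $D$, to pass from projections back to values.

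General theorems offer two shortcuts when $P_\theta$ has full support. One can check that $D$ is jointly continuous when its second argument has full support, and then invoke Berge's theorem or uniform continuity on compact sets. Alternatively, one can deduce from the joint convexity of $D$ that $Q\mapsto D(\mathcal B_\epsilon\|Q)$ is convex, and then invoke the continuity of convex functions on the relative interior of their domain (Rockafellar 1970, Th. 10.1).

Each shortcut needs a property of $D$ in both arguments, followed by a theorem that transfers regularity to the infimum. The proof of Theorem 1 needs neither, and it uses none of items 1–5. It compares two sums term by term with the first argument held fixed.

### 3.2 Two by-products

The proof of Theorem 1 does not depend on this subsection. The original argument also shows that the projections converge (Viscardi et al. 2021, Eq. 30). That conclusion can be recovered from the convergence of the values, still without the Pythagorean inequality.

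**Proposition 1 (Convergence of the projections)** *Let $E$ be closed and convex, with $D(E\|P_\theta)<\infty$. Then $P_\theta$ has a unique information projection $P^*$ onto $E$. Almost surely, $T_m$ has a unique information projection $P_m^*$ onto $E$ for all large $m$, and $P_m^*\to P^*$.*

Under the original full support assumptions, $\mathcal B_\epsilon$ satisfies these hypotheses: it is a nonempty sublevel set of a continuous convex function, and $D(\cdot\|P_\theta)$ is finite.

The proof of Theorem 1 also indicates how long the simulation should be.

**Proposition 2 (Finite sample bound)** *Let $p$ be the smallest positive value of $P_\theta$, let $0<\eta\le1$ and let $m\ge1$. With probability at least $1-2|\mathcal X|e^{-mp\eta^2/9}$, every nonempty set $E\subseteq\Delta^{|\mathcal X|-1}$ satisfies*
$$D(E\|P_\theta)-\eta\le D(E\|T_m)\le D(E\|P_\theta)+\eta .$$

## 4 Conclusions and future research

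We have derived the limit theorem of Viscardi et al. (2021) from a single observation: a small relative error in the second argument of the divergence produces a small absolute error in its value, uniformly in the first argument. The argument uses independence only to obtain the convergence of the frequencies. It therefore applies unchanged to stationary ergodic sequences with marginal $P_\theta$, although $D(E\|P_\theta)$ need not be their large deviation exponent.

The finiteness of $\mathcal X$ is essential to the argument, since a type cannot be within a constant factor of a distribution with infinite support. Extending it to such models would require a smoothed estimate of $P_\theta$.

## A Proofs

**Proof of Theorem 1** With probability 1, $T_m(r)\to P_\theta(r)$ for every $r\in\mathcal X$, and no symbol with $P_\theta(r)=0$ is ever drawn. Fix such an outcome and any $\eta>0$. Since $\mathcal X$ is finite, for all large $m$,
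$$
2^{-\eta}P_\theta(r)\le T_m(r)\le 2^{\eta}P_\theta(r)\qquad\text{for all }r\in\mathcal X.\tag{2}
$$
Hence, for any distribution $P$ and any $r$ with $P(r)>0$,
$$
\log\frac{P(r)}{P_\theta(r)}-\eta\;\le\;\log\frac{P(r)}{T_m(r)}\;\le\;\log\frac{P(r)}{P_\theta(r)}+\eta ,
$$
where all three members are $+\infty$ if $P_\theta(r)=0$. Multiplying by $P(r)$ and summing gives
$$
D(P\|P_\theta)-\eta\le D(P\|T_m)\le D(P\|P_\theta)+\eta.\tag{3}
$$
Taking the infimum over $P\in E$ gives
$$
D(E\|P_\theta)-\eta\le D(E\|T_m)\le D(E\|P_\theta)+\eta.\tag{4}
$$
As $\eta>0$ was arbitrary, the theorem follows. $\square$

**Proof of Proposition 1** Let $F$ be the set of those $P\in E$ whose support is contained in that of $P_\theta$. This set is compact and convex, and it is nonempty because $D(E\|P_\theta)<\infty$.

Suppose that $Q$ has the same support as $P_\theta$. Then $D(\cdot\|Q)$ is infinite on $E\setminus F$. On $F$ it is finite, continuous and strictly convex, because $t\mapsto t\log t$ has these properties on $[0,1]$. Thus $Q$ has a unique projection onto $E$, and this projection lies in $F$.

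Fix an outcome as in the proof of Theorem 1. The previous paragraph applies to $Q=P_\theta$ and, by (2), to $Q=T_m$ for all large $m$. For every $\eta>0$ and all large $m$, (3) and (4) give
$$
D(P_m^*\|P_\theta)\le D(P_m^*\|T_m)+\eta=D(E\|T_m)+\eta\le D(E\|P_\theta)+2\eta .
$$
By continuity, every accumulation point of $(P_m^*)$ minimizes $D(\cdot\|P_\theta)$ on $F$, and so equals $P^*$. Since $F$ is compact, $P_m^*\to P^*$. $\square$

**Proof of Proposition 2** Since (2) implies (4) for every $E$, it suffices to bound the probability that (2) fails. We use the exponential moment method of Chernoff (1952).

Symbols with $P_\theta(r)=0$ satisfy (2) almost surely. Fix $r$ with $q\triangleq P_\theta(r)>0$, and let $N\triangleq mT_m(r)$, which is binomial with parameters $m$ and $q$. For every real $\lambda$,
$$\mathbb E\,e^{\lambda N}=\big(1+q(e^\lambda-1)\big)^m\le e^{mq(e^\lambda-1)}.$$
Markov's inequality then yields
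$$
\Pr\big(\lambda N\ge\lambda mqe^{\lambda}\big)\le e^{-mq\,h(\lambda)},
\qquad
h(\lambda)\triangleq\lambda e^\lambda-e^\lambda+1=\int_0^\lambda ue^u\,du .
$$
For $\lambda=\eta\ln2$, the event on the left is $\{T_m(r)\ge2^\eta q\}$. For $\lambda=-\eta\ln2$, it is $\{T_m(r)\le2^{-\eta}q\}$. In both cases $e^u\ge1/2$ between $0$ and $\lambda$, so $h(\lambda)\ge\lambda^2/4\ge\eta^2/9$. Summing over the two signs and over $r$ shows that (2) fails with probability at most $2|\mathcal X|e^{-mp\eta^2/9}$. $\square$

This last bound is summable in $m$. Applying the Borel–Cantelli lemma with $\eta=1,\tfrac12,\tfrac13,\dots$ therefore also proves the one case of the law of large numbers used in Theorem 1.

## References

Berge C (1963) Topological spaces. Oliver and Boyd

Chernoff H (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann Math Stat 23(4):493–507

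Csiszár I, Shields PC (2004) Information theory and statistics: a tutorial. Found Trends Commun Inf Theory 1(4):417–528

Geenens G, Kojadinovic I, Martini T (2024) On the differentiability of $\phi$-projections in the discrete finite case. arXiv:2407.05997

Gietl C, Reffel FP (2017) Continuity of $f$-projections and applications to the iterative proportional fitting procedure. Statistics 51(3):668–684

Gour G, Tomamichel M (2021) Entropy and relative entropy from information-theoretic principles. IEEE Trans Inf Theory 67(10):6313–6327. arXiv:2006.11164

Rockafellar RT (1970) Convex analysis. Princeton University Press

Thompson AC (1963) On certain contraction mappings in a partially ordered vector space. Proc Am Math Soc 14:438–443

Viscardi C, Boreale M, Corradi F (2021) Weighted approximate Bayesian computation via Sanov's theorem. Comput Stat 36:2719–2753
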